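# The number of components needed to stabilize a pullback-corrected scalar auxiliary variable optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective that is a sum over $N$ samples can be split into components in many ways. In the pullback-corrected scalar auxiliary variable (PB–SAV) optimizer, the components generate a curvature correction that enlarges the range of stable step sizes. We ask how many groups of samples are needed to make a prescribed step stable at a minimizer. The known lower bound is linear in the number of unstable directions. We show that the count is governed by a product $\mathcal V$ of eigenvalues, whose logarithm is a reverse water-filling rate. For every finite sum whose pointwise split is stable, $\mathcal V$ groups suffice, up to polynomial and logarithmic factors. For least squares with a Gaussian design, $\min\{N,\mathcal V\}$ groups are necessary up to a polynomial factor, simultaneously for all labels. With $d$ parameters and the full component correction, stability at every step size takes about $2^{d/2}$ groups, or $(\frac12+o(1))N$ groups when $d\ll N\le e^{o(d)}$. This cost disappears when the interpolation parameter is allowed to exceed one. For regression with Gaussian noise, setting it equal to the group size preserves the energy law and reduces the count to the order of the effective dimension.

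## 1. Introduction

Training objectives are usually sums of sample losses,

$$
F(\theta)=\sum_{i=1}^N f_i(\theta),\qquad \theta\in\mathbb R^d. \tag{1}
$$

The PB–SAV method of Zhang and Shen [2] writes an objective as a sum of $m$ components and builds a positive semidefinite correction $B_m$ from their gradients. For (1), the natural components are groups of samples. Their gradients are partial sums of the full gradient, so one pass over the data supplies all of them.

Zhang, Zhang and Lin [1] added momentum and a mobility to this method and found its exact local stability condition. The condition involves the Hessian minus twice the correction. At a stationary point the correction has rank at most $m-1$, so stabilizing $k$ directions requires at least $k+1$ components. The choice of components is left open in [1], and in the regression test there the matrix error collapses only when every observation is its own component. In [2], refinement is shown to increase the correction, and a greedy grouping is proposed for one given direction. Neither paper determines how many groups make a given step stable when the grouping is chosen as well as possible.

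This is a quantization problem, because the curvature lost by grouping is the covariance lost under a conditional expectation. For vectors in the unit ball, the worst-case covariance loss with $m$ cells has order $(\log m)^{-1/2}$ in the Frobenius norm [3–5]. Related estimates bound the trace of the Fisher information of a quantized sample [6]. For Gaussian vectors and mean squared error, the exponent is given by reverse water-filling [7, 8], and Gaussian codebooks attain the Gaussian rate on other sources [9]. The overhead is logarithmic for discrete memoryless sources [10]. For one Gaussian vector and a general weighted squared error, [11, Proposition 2.1] gives an overhead of order $\sqrt{d\log d}$ bits.

Stability differs from these settings in three ways. It is a matrix inequality. It concerns a finite data set, to which the grouping can be fitted. It also involves the sample gradients divided by the sample losses, which need not be bounded.

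The paper makes three contributions.

- **An upper bound for every finite sum.** Theorem 3.1 produces a stable grouping from the spectral quantity $\mathcal V$. It needs no convexity and no distributional assumption.
- **A matching lower bound for all labels.** Theorem 3.2 shows that the exponent is optimal for Gaussian designs with any prescribed Hessian, even if the groups overlap and depend on the data. Corollaries 3.3 and 3.4 give the count at every sample size up to polynomial and logarithmic factors, and its exact leading constant in a subexponential regime.
- **An amplified correction.** Theorem 3.5 shows that, for regression with Gaussian noise, balanced groups reproduce the damped Newton matrix once the interpolation parameter equals the group size. The number of groups is then proportional to the effective dimension.

Section 2 recalls the stability criterion and describes groupings. Section 3 states the results, Section 4 gives four examples, and Section 5 concludes. Appendix A contains the longer proofs.

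## 2. Preliminaries

### 2.1. The momentum update and its local stability

Let $F=\sum_{j=1}^mE_j$, choose shifts with $E_j+C_j>0$, and set $Q=(F+\sum_jC_j)^{1/2}$. Define

$$
B_m=\sum_{j=1}^m\frac{\nabla E_j\nabla E_j^{\mathsf T}}{2(E_j+C_j)},\qquad
B_1=\frac{\nabla F\nabla F^{\mathsf T}}{2Q^2},\qquad
B_\alpha=B_1+\alpha(B_m-B_1).
$$

For a step $\eta>0$, momentum parameter $0\le\beta<1$ and fixed mobility $M\succ0$, the update of [1] is

$$
(M^{-1}+\eta B_\alpha^n)(\theta^{n+1}-\theta^n)=\beta p^n-\eta\frac{q^n}{Q^n}\nabla F(\theta^n),
\qquad p^{n+1}=M^{-1}(\theta^{n+1}-\theta^n).
$$

The auxiliary scalar $q^n$ tracks $Q^n=Q(\theta^n)$ and starts at $q^0=Q^0$. A linear change of variables reduces the mobility to $M=I$, which we assume below.

Suppose the components are twice continuously differentiable near a stationary point $\theta_*$ with $H=\nabla^2F(\theta_*)\succ0$. From now on, everything is evaluated at $\theta_*$, where $B_1=0$. By [1, Theorem 3.9], the parameter–momentum block of the linearization at $q=Q(\theta_*)$ has spectral radius less than one if and only if

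$$
H\prec2\alpha B_m+\ell I,\qquad \ell=\frac{2(1+\beta)}{\eta}. \tag{2}
$$

By [1, Theorem 3.11], (2) also gives local geometric convergence for every scalar relaxation sequence. We call a decomposition *stable* if (2) holds. We allow $\ell=0$, in which case every finite step is stable.

**Remark 2.1.** The range considered in [1] is $0\le\alpha\le1$. The modified energy law and the two theorems just quoted use only $\alpha(B_m-B_1)\succeq0$, so their proofs apply to every $\alpha\ge0$. We allow any $\alpha>0$.

A rest state with $q/Q=\kappa$ has the same linearized block as one with $q/Q=1$ and parameters $(\kappa\eta,\alpha/\kappa)$. All results below apply to such states after this substitution.

### 2.2. Groupings and the curvature they lose

Assign a shift $c_i$ to each sample, with $f_i+c_i>0$, and put

$$
a_i=\frac{\nabla f_i}{\sqrt{2(f_i+c_i)}},\qquad
\pi_i=\frac{f_i+c_i}{\sum_l(f_l+c_l)},\qquad
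G=\sum_ia_ia_i^{\mathsf T}.
$$

Thus $G$ is the correction of the pointwise split. Write $\pi_{\min}=\min_i\pi_i$.

A partition $\mathcal P$ of the samples defines components and shifts by summation over its groups. Denote its correction by $B_{\mathcal P}$. Let $X$ be the random vector equal to $a_i/\sqrt{\pi_i}$ with probability $\pi_i$. Then $G$ is the second moment matrix of $X$, and $B_{\mathcal P}$ is that of $\mathbb E[X\mid\mathcal P]$. Hence

$$
G-B_{\mathcal P}=L_{\mathcal P}(X):=\mathbb E\big[(X-\mathbb E[X\mid\mathcal P])(X-\mathbb E[X\mid\mathcal P])^{\mathsf T}\big]. \tag{3}
$$

This is the refinement identity of [2, Proposition 3.3]. Condition (2) becomes

$$
L_{\mathcal P}(X)\prec\Theta,\qquad \Theta=G+\frac{\ell I-H}{2\alpha}. \tag{4}
$$

A stable partition therefore exists exactly when $\Theta\succ0$, that is, when the pointwise split is stable. We assume this, and write $m_*$ for the least number of groups in a stable partition.

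Let $\nu_1\ge\dots\ge\nu_d\ge0$ be the eigenvalues of $\Theta^{-1}G$, and define

$$
\mathcal V=\prod_{j=1}^d\max\{1,\nu_j\}^{1/2},\qquad R=\log\mathcal V,\qquad T=2+\sum_{j=1}^d\nu_j. \tag{5}
$$

Let $k$ be the number of $\nu_j$ greater than one. By (4), $k$ is also the number of eigenvalues of $H$ above $\ell$. Note that $k\le T$ and $R\le T$. Logarithms are natural, and $\log^+x=\log\max\{1,x\}$.

### 2.3. Least squares with a random design

For linear least squares, $f_i=\frac12r_i^2$ with $r=J\theta-y$ and $N>d$. The Hessian $H=J^{\mathsf T}J$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. With zero shifts and nonzero residuals, $G=H$ and

$$
\frac1{\nu_j}=1-\frac1{2\alpha}\Big(1-\frac{\ell}{\lambda_j}\Big). \tag{6}
$$

In statements about least squares, $\mathcal V$ and $T$ are always computed from (6), whose right-hand sides are assumed positive.

We call the design *invariant* if $J=UH^{1/2}$, where $H$ is fixed and $U$ is uniformly distributed over the $N\times d$ matrices with orthonormal columns. A design with independent $N(0,\Sigma)$ rows, $\Sigma\succ0$, has this form conditionally on $H$. The labels have *Gaussian noise* if $y=J\theta_0+\xi$, with $\xi\sim N(0,\sigma^2I)$ independent of $J$ and $\sigma>0$.

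## 3. Component counts for stable steps

### 3.1. An upper bound for every finite sum

**Theorem 3.1.** *There is an absolute constant $c_0\ge1$ such that every finite sum with $\Theta\succ0$ satisfies*

$$
m_*\le c_0\,T^6\,\mathcal V\,\log\frac{2}{\pi_{\min}}. \tag{7}
$$

The proof is in Appendices A.1 and A.2. Random lines control any one weighted trace of the lost curvature. A minimax argument then controls all weighted traces at once by a mixture of partitions, and the mixture is rounded to a single partition.

**Remark 3.1.** For least squares with $\alpha=\frac12$, the value used in the Darcy and Burgers experiments of [1], stability means $\|H-B_{\mathcal P}\|<\ell$, and

$$
R=\frac12\sum_j\log^+\frac{\lambda_j}{\ell}.
$$

This is the Gaussian rate–distortion formula with water level $2(1+\beta)/\eta$. For any $\alpha\le1$, each eigenvalue above $2\ell$ contributes a factor of at least $\sqrt{4/3}$ to $\mathcal V$.

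### 3.2. A lower bound for all labels

The lower bound also covers overlapping groups. A *fractional grouping* has components $E_j=\sum_iw_{ji}f_i$, where $w_{ji}\ge0$ and $\sum_jw_{ji}=1$. Its shifts are any $C_j\ge0$ with $E_j+C_j>0$.

**Theorem 3.2.** *Consider least squares with an invariant design. Each of the following statements holds with probability at least $1-e^{-N}$, simultaneously for all $y\in\mathbb R^N$ and all stable fractional groupings, where $m$ denotes the number of components.*

*(i) The count satisfies*

$$
m>\min\Big\{\frac N{T^2},\ \frac{\mathcal V}{300\,T}\Big\}. \tag{8}
$$

*(ii) For any fixed $1\le h\le k$ and $0<\gamma<1$,*

$$
\frac mN\ge1-\gamma-\frac hN-\frac1{\nu_h}\exp\Big(\frac{2\log(40TN)}{\gamma h}\Big). \tag{9}
$$

*Both statements remain true if the inequality in (2) is not required to be strict.*

The proof, in Appendix A.3, bounds the correction using a projector in sample space. Stability forces an associated determinant to be small, and a tail estimate excludes this uniformly over the possible projectors.

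### 3.3. The count for noisy regression

In this subsection the design is invariant, the labels have Gaussian noise, and the shifts are zero.

**Corollary 3.3.** *For $N\ge3$, with probability at least $1-2/N$,*

$$
\frac{\min\{N,\mathcal V\}}{300\,T^2}\le m_*\le 6c_0\,T^6\log N\cdot\min\{N,\mathcal V\}. \tag{10}
$$

*Proof.* At the minimizer, $r=-(I-UU^{\mathsf T})\xi$, so $r/\|r\|$ is uniform on the unit sphere. Each of its coordinates has density at most $\sqrt{N/(2\pi)}$. A union bound gives $\pi_{\min}\ge N^{-5}$ with probability at least $1-1/N$. Now combine (7), (8) and $m_*\le N$. ∎

When many more than $\log N$ directions are nearly as unstable as the worst one, the leading constant can be identified.

**Corollary 3.4.** *Let $N\to\infty$ with $d=o(N)$. Suppose that $\nu_1$ and $\nu_h$ both tend to $\nu\in(1,\infty)$, for some $h\le d$ with $h/\log N\to\infty$. Then, in probability,*

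$$
\frac{m_*}{N}\longrightarrow1-\frac1\nu .
$$

*Proof.* Here $T=O(N)$. Apply (9) with $\gamma$ fixed, and then let $\gamma\to0$, to obtain the lower bound.

For the upper bound, fix $x\in(1-1/\nu,1)$. Make the first $\lceil xN\rceil$ samples singletons and put the rest in one group. Write $U=\Omega(\Omega^{\mathsf T}\Omega)^{-1/2}$ with $\Omega$ standard Gaussian. For an $n\times d$ standard Gaussian matrix with $n\ge d$, each of the singular value bounds

$$
s_{\max}\le\sqrt n+\sqrt d+t,\qquad s_{\min}\ge\sqrt n-\sqrt d-t \tag{11}
$$

fails with probability at most $e^{-t^2/2}$ [12, Theorem II.13]. The singletons therefore give $B_{\mathcal P}\succeq(x-o(1))H$ with probability tending to one. Thus $H-B_{\mathcal P}\preceq(1-x+o(1))\nu_1\Theta\prec\Theta$. ∎

**Remark 3.2.** For stability at every step size with $\alpha=1$, take $\ell=0$. Then every $\nu_j$ equals $2$, whatever the Hessian. With probability tending to one as $d\to\infty$,

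$$
m_*=\begin{cases}
(\frac12+o(1))\,N, & d=o(N)\ \text{ and }\ \log N=o(d),\\[2pt]
2^{d/2+O(\log d)}, & N\ge2^{d/2}\ \text{ and }\ \log N\le d^{O(1)}.
\end{cases} \tag{12}
$$

The rank bound is $d+1$ in both cases. In the first case, no clustering improves asymptotically on isolating half of the samples.

### 3.4. An amplified correction

When the residuals are noise, a group of $s$ samples retains on average about $1/s$ of its Hessian. This suggests the choice $\alpha=s$, which preserves the energy law by Remark 2.1. For $0<\eta\le\infty$, define the effective dimension

$$
d_\eta=\sum_{j=1}^d\frac{\lambda_j}{\lambda_j+\eta^{-1}} .
$$

Write $J_S$ for the rows of $J$ in a group $S$.

**Theorem 3.5.** *Let $J$ be any design of full column rank, with Gaussian noise and zero shifts. Fix a partition into $m$ groups of size $s=N/m$ such that*

$$
J_S^{\mathsf T}J_S\preceq\frac KmH\qquad\text{for every group }S. \tag{13}
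$$

*There is an absolute constant $c_1$ with the following property. If $0<\varepsilon,\delta<\frac12$ and*

$$
m\ge\frac{c_1K^2(1+d_\eta)}{\varepsilon^2\delta^2},\qquad s\ge\frac{c_1}{\varepsilon^2}\log\frac m\delta,
$$

*then, with probability at least $1-\delta$,*

$$
(1-\varepsilon)(H+\eta^{-1}I)\preceq sB_{\mathcal P}+\eta^{-1}I\preceq(1+\varepsilon)(H+\eta^{-1}I). \tag{14}
$$

*On this event, the partition is stable with $\alpha=s$ for every $0\le\beta<1$. For $\beta=0$, the spectral radius of the linearized parameter update is at most*

$$
\max\Big\{\frac{\varrho+\varepsilon}{1+\varepsilon},\ \frac{\varepsilon}{1-\varepsilon}\Big\}, \tag{15}
$$

*where $\varrho=(1+\eta\lambda_d)^{-1}$ is the spectral radius of the damped Newton iteration.*

The proof is in Appendix A.4. The bound (15) shows that the added stability does not come from overdamping.

**Remark 3.3.** For an invariant design with $s\ge d$ and $m\ge36$, any fixed equal partition satisfies (13) with $K=64$, except with probability at most $(m+1)e^{-2s}$. This follows from (11) with $t=2\sqrt s$, applied to $\Omega$ and to each block of rows. When $N$ exceeds a large multiple of $d^2$, amplification therefore reduces the counts in (12) to $O(d)$, with any fixed success probability.

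**Remark 3.4.** Inequality (14) is an embedding of the kind used in sketching [13, 14]. Here the residuals supply the sketch, and only partial sums of the gradient are needed. Estimating curvature from rescaled gradient outer products is the idea behind the empirical Fisher matrix. That estimate can fail when the noise model is wrong [15], and Theorem 3.5, unlike Theorem 3.1, relies on its noise assumption.

## 4. Examples

All four examples are linear least-squares problems with zero shifts and nonzero residuals at the minimizer.

### 4.1. Power-law spectrum: logarithmic growth of the stable step

Take the model of Section 3.3 with $\lambda_j=j^{-\zeta}$, $\zeta>1$, and $\alpha=\frac12$. Let $\eta_*(m)$ be the supremum of the steps made stable by some partition into at most $m$ groups. Suppose $m\to\infty$ with $d/\log m\to\infty$, $N\ge m^2$ and $\log\log N=o(\log m)$. Then, in probability,

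$$
\eta_*(m)=(1+o(1))\;2(1+\beta)\Big(\frac{2\log m}{\zeta}\Big)^{\zeta}. \tag{16}
$$

To see this, take $\ell=x^{-\zeta}$ with $x=(1\pm\varepsilon)\,2\zeta^{-1}\log m$. Stirling's formula gives $R=\frac\zeta2\sum_{j\le x}\log(x/j)\sim\zeta x/2$. Hence $\mathcal V=m^{1\pm\varepsilon+o(1)}$, while $T=m^{o(1)}$. Corollary 3.3 gives $m_*>m$ for the upper sign and $m_*<m$ for the lower sign. Since (2) is monotone in $\eta$, (16) follows.

For this spectrum $d_\eta=O(\eta^{1/\zeta})$. Under the hypotheses of Theorem 3.5 with bounded $K$, the amplified correction therefore allows steps of order $m^\zeta$.

### 4.2. Mixed residuals: the rank bound is attained

Let $\alpha\ge\frac12$, and suppose $\ell>0$ is not an eigenvalue of $H$. The residual $r_*=r(\theta_*)$ is orthogonal to the leading left singular vectors $u_1,\dots,u_k$ of $J$. Choose an orthonormal basis $v_0,\dots,v_k$ of $\operatorname{span}\{r_*,u_1,\dots,u_k\}$ with every $v_j^{\mathsf T}r_*\ne0$. Set

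$$
E_j=\tfrac12(v_j^{\mathsf T}r)^2\quad(1\le j\le k),\qquad
E_0=\tfrac12\Big\|r-\sum_{j=1}^kv_jv_j^{\mathsf T}r\Big\|^2 .
$$

These components sum to $F$. Their correction is $J^{\mathsf T}\sum_{j=0}^kv_jv_j^{\mathsf T}J$, the rank-$k$ truncation of $H$, so (2) holds with $k+1$ components. Theorem 3.2 thus gives an exponential separation between grouping the samples and mixing their residuals. The latter construction requires $r_*$ and the singular vectors.

### 4.3. Trigonometric regression: linearly many groups

Structured designs can be much easier than invariant ones. Let the columns of $J$ span the trigonometric polynomials of degree at most $n\ge1$ on $N>d=2n+1$ equispaced nodes of the circle. Take $\alpha=1$ and $\ell=0$.

Divide the circle into at most $6\pi n+1$ arcs, each with at most $s=\lfloor N/(6\pi n)\rfloor+1$ nodes. Split each arc into groups whose residuals have a common sign and ratios at most $3/2$. This gives $O(d\log(2/\pi_{\min}))$ groups.

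For $\phi=Jv$, let $\bar\phi$ be the vector of arc averages. The cyclic difference vector of $\phi$ has norm at most $(2\pi n/N)\|\phi\|$. Cauchy–Schwarz on each arc then gives

$$
\|\phi-\bar\phi\|\le(s-1)\frac{2\pi n}N\|\phi\|\le\tfrac13\|\phi\|.
$$

On each group, some multiple of $r$ approximates $\bar\phi$ with relative error at most $\frac13$ in every entry. Therefore

$$
v^{\mathsf T}(H-B_{\mathcal P})v=\sum_{S\in\mathcal P}\min_c\|\phi_S-c\,r_S\|^2\le\tfrac49\,v^{\mathsf T}Hv,
$$

and the partition is stable. Any positive definite Hessian can occur here, after a change of basis. Hence $\mathcal V$ describes the worst and the typical design with a given Hessian, but not every design.

### 4.4. A scalar problem: dependence on the range of the losses

Take $d=1$, $\alpha=1$, $\ell=0$, and the $2n$ residuals $\theta\pm4^j$ for $1\le j\le n$. Then $\theta_*=0$, $H=2n$, $\mathcal V=\sqrt2$ and $T=4$.

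In any group, the sum of the residuals is at most $\frac43$ times the largest one in absolute value. Each group thus contributes less than $2$ to the correction, and $m_*>n/2$. Since $\log(2/\pi_{\min})$ has order $n$, the logarithmic factor in (7) is necessary.

## 5. Conclusions

The number of sample groups that PB–SAV needs for a stable step is governed by a water-filling rate. This rate bounds the count for every finite sum whose pointwise split is stable. Gaussian designs attain it, until the count is limited by the sample size. For regression with Gaussian noise, raising the interpolation parameter to the group size reduces the count to the order of the effective dimension.

These results are local and concern a fixed mobility. The powers of $T$ have not been optimized, and Theorem 3.1 is an existence statement that uses the sample gradients at the minimizer. The amplified correction has not been tested numerically here, and its behavior far from a minimizer remains open.

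## Appendix A. Proofs of the component bounds

### A.1. Approximation by random lines

The lemma below uses the Gaussian random codebook of rate–distortion theory, with a scale that depends on the vector being encoded, as in [11]. Log-concavity keeps the overhead polynomial.

**Lemma A.1.** *Let $Z$ be a finitely supported random vector whose second moment matrix has eigenvalues $\mu_j$. Let $t>0$ satisfy $\rho:=\frac12\sum_j\log^+(\mu_j/t)\ge1$, and let $0<\delta<1$. There is a union $\mathcal L$ of at most $\lceil8\sqrt\rho\,e^\rho\log(1/\delta)\rceil$ lines through the origin such that*

$$
\mathbb E\operatorname{dist}(Z,\mathcal L)^2\le\sum_j\min\{\mu_j,t\}+2t+\delta^2\,\mathbb E\|Z\|^2 .
$$

*Proof.* Scale so that $t=1$, and diagonalize the second moment matrix. Let $\mu_1,\dots,\mu_h$ be the eigenvalues above one. Put

$$
b_j=1-\frac1{\mu_j},\qquad \tau=\sum_{j\le h}b_j\le2\rho .
$$

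Let $Y\in\mathbb R^h$ have independent $N(0,\mu_j-1)$ coordinates.

Fix $x\in\mathbb R^h$ with $\sum_jb_jx_j^2/\mu_j=\tau$. Set $\bar s=\sum_jx_j^2/\mu_j$ and $\Phi(s)=\mathbb P(\|x-Y\|^2\le s)$. We first show that

$$
\Phi(\bar s+2)\ge\frac{e^{-\rho}}{4\sqrt\rho}. \tag{A.1}
$$

Gaussian integration gives $\mathbb Ee^{-\|x-Y\|^2/2}=e^{-\rho-\bar s/2}$. Tilt the law of $Y$ by the weight $e^{-\|x-Y\|^2/2}$. Under the tilted law, $x-Y$ has independent $N(x_j/\mu_j,b_j)$ coordinates. By the normalization of $x$, the mean and variance of $\|x-Y\|^2$ are then

$$
\sum_j\frac{x_j^2}{\mu_j^2}+\tau=\bar s,\qquad
\sum_j\Big(2b_j^2+\frac{4b_jx_j^2}{\mu_j^2}\Big)\le6\tau .
$$

Add an independent exponential variable of mean $2$. The sum has mean $\bar s+2$, variance at most $6\tau+4\le16\rho$, and density

$$
\varphi(s)=\tfrac12e^{\rho+(\bar s-s)/2}\,\Phi(s).
$$

The set $\{(y,s):\|x-y\|^2\le s\}$ is convex, and marginals of log-concave functions are log-concave [16]. Thus $\Phi$ and $\varphi$ are log-concave. Jensen's inequality and the maximum entropy property of the Gaussian give

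$$
\log\varphi(\bar s+2)\ge\int\varphi\log\varphi\ge-\tfrac12\log(32\pi e\rho).
$$

Since $2e/\sqrt{32\pi e}>\frac14$, this proves (A.1).

For a vector $z$ in the full space, define

$$
\sigma(z)^2=\frac1\tau\sum_{j\le h}\frac{b_jz_j^2}{\mu_j},\qquad
\mathfrak q(z)=\sum_{j\le h}\frac{z_j^2}{\mu_j}+2\sigma(z)^2+\sum_{j>h}z_j^2 .
$$

Extend $Y$ by zeros. If $\sigma(z)>0$, apply (A.1) to $x=(z_1,\dots,z_h)/\sigma(z)$. It shows that $\|z-\sigma(z)Y\|^2\le\mathfrak q(z)$ with probability at least $e^{-\rho}/(4\sqrt\rho)$. If $\sigma(z)=0$, this inequality always holds.

Draw the stated number of independent copies of $Y$, and let $\mathcal L$ be the union of their spans. For each $z$, the probability that $\operatorname{dist}(z,\mathcal L)^2>\mathfrak q(z)$ is at most $\delta^2$, and the distance never exceeds $\|z\|$. Finally,

$$
\mathbb E\,\mathfrak q(Z)=h+2+\sum_{j>h}\mu_j .
$$

The claimed bound therefore holds on average over $\mathcal L$, and hence for some $\mathcal L$. ∎

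### A.2. Proof of the upper bound

*Proof of Theorem 3.1.* Replace $X$ by $\Theta^{-1/2}X$ and rotate, so that its second moment matrix is $\operatorname{diag}(\nu_j)$. Then $\|X\|\le\Lambda:=\sqrt{T/\pi_{\min}}$. By (4), we need a partition with $\|L_{\mathcal P}(X)\|<1$. Put $\delta=1/(4T)\le\frac18$.

*Step 1: reduction of the dimension.* Split $X=(X',X'')$, where $X'$ contains the coordinates with $\nu_j>\delta$. There are $n\le4T^2$ of these. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so

$$
\|L_{\mathcal P}(X)\|\le\|L_{\mathcal P}(X')\|+\delta .
$$

If $n=0$, one group suffices. Otherwise it is enough to obtain $L_{\mathcal P}(X')\preceq(1-2\delta)I$.

Let $\Sigma=\operatorname{diag}(\nu_1,\dots,\nu_n)$ and $D=\operatorname{diag}(\min\{1,(1-3\delta)/\nu_j\})$. At most $T/(1-3\delta)$ of the $\nu_j$ exceed $1-3\delta$. Hence

$$
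\Sigma D\preceq(1-3\delta)I,\qquad
-\tfrac12\log\det D\le R+\frac{3\delta T}{2(1-3\delta)^2}\le R+1. \tag{A.2}
$$

*Step 2: one weighted trace.* Fix $W\succeq0$ with $\operatorname{tr}W=1$, and set $Z=W^{1/2}X'$. The eigenvalues $\mu_j$ of its second moment matrix are those of $\Sigma^{1/2}W\Sigma^{1/2}\ne0$. Choose $t>0$ with $\frac12\sum_j\log^+(\mu_j/t)=R+2$.

Let $e_j\in(0,1]$ be the diagonal entries of $D$ in an orthonormal eigenbasis of $\Sigma^{1/2}W\Sigma^{1/2}$. Then $\sum_j\mu_je_j=\operatorname{tr}(W\Sigma D)$, and Hadamard's inequality gives $\prod_je_j\ge\det D$. Minimizing the right-hand side below over $e_j\in(0,1]$ shows that

$$
\min\{\mu_j,t\}+t\log^+(\mu_j/t)\le\mu_je_j-t\log e_j .
$$

Summing over $j$ and using (A.2), we obtain

$$
\sum_j\min\{\mu_j,t\}+2t\le1-3\delta .
$$

Lemma A.1 with $\rho=R+2$ now supplies $O(\sqrt T\,\mathcal V\log T)$ lines whose mean squared distance from $Z$ is at most $1-3\delta+\delta^2T$.

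On each line, mark the origin and the points at signed distances $\pm\delta(1+\delta)^j$, $j\ge0$, up to $\Lambda$. Project $Z$ onto the nearest line and round toward zero to a marked point. The rounding error is at most $\delta\max\{1,\|Z\|\}$ and is orthogonal to the projection error. The total mean squared error is thus at most $1-3\delta+2\delta^2T\le1-2\delta$.

Each line has $O(T\log(T\Lambda))$ marked points. Their total number is therefore bounded by some

$$
m_1=O\big(T^2\,\mathcal V\log(2/\pi_{\min})\big)
$$

that does not depend on $W$. Group the samples by their marked point. Since conditional means minimize squared error, this partition satisfies $\operatorname{tr}(WL_{\mathcal P}(X'))\le1-2\delta$.

*Step 3: all weighted traces.* There are finitely many partitions with at most $m_1$ groups. By Step 2 and the minimax theorem, some convex combination

$$
\bar L=\sum_{a=1}^A\omega_aL_{\mathcal P_a}(X')
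$$

of their loss matrices satisfies $\bar L\preceq(1-2\delta)I$. By Carathéodory's theorem, we may take $A\le n_2+1$, where $n_2=n(n+1)/2$.

*Step 4: rounding to one partition.* We use the Shapley–Folkman argument. Let $x_{ia}$ be the conditional mean of $X'$ on the group of $\mathcal P_a$ that contains $i$, and put

$$
K_{ia}=\pi_i(X'_i-x_{ia})(X'_i-x_{ia})^{\mathsf T}.
$$

The polytope

$$
\Big\{w_{ia}\ge0:\ \sum_aw_{ia}=1\text{ for all }i,\quad\sum_{i,a}w_{ia}K_{ia}=\bar L\Big\}
$$

contains the point $w_{ia}=\omega_a$. It is defined by $N+n_2$ equations, so a vertex has at most $N+n_2$ nonzero entries. At a vertex, at most $n_2$ samples have more than one nonzero entry. Make these samples singletons.

Every other sample $i$ has a single index $a(i)$. Group these samples according to $a(i)$ and their group in $\mathcal P_{a(i)}$. The second moment of a group about its mean is at most its second moment about any other point, in the Loewner order. The resulting partition therefore satisfies

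$$
L_{\mathcal P}(X')\preceq\sum_iK_{i,a(i)}\preceq\bar L,
$$

where the sum omits the samples made singletons above. It has at most $(n_2+1)m_1+n_2$ groups. Since $n_2=O(T^4)$, this proves (7). ∎

### A.3. Proof of the lower bound

*Proof of Theorem 3.2.* Take $H$ diagonal. If $k=0$ there is nothing to prove, so let $1\le h\le k$. Write $U_h$ for the first $h$ columns of $U$, and put

$$
\mathsf N=\operatorname{diag}(\nu_1,\dots,\nu_h),\qquad R_h=\tfrac12\log\det\mathsf N .
$$

*Step 1: reduction to projectors.* Suppose a fractional grouping with $m\le N$ components and correction $B$ satisfies $H\preceq2\alpha B+\ell I$. Then $m\ge\operatorname{rank}B\ge k$. By (6), the diagonal entries satisfy $1-B_{jj}/\lambda_j\le1/\nu_j$, so

$$
\sum_{j\le h}\nu_j\Big(1-\frac{B_{jj}}{\lambda_j}\Big)\le h. \tag{A.3}
$$

Removing the shifts can only increase $B$, with the convention that a component of zero energy contributes zero. Next, assign each sample $i$ to group $j$ with probability $w_{ji}$. The gradient and energy of each fractional component are the expectations of those of the corresponding random group. Cauchy–Schwarz then gives $B\preceq\mathbb EB_{\mathcal P}$. Hence some partition with at most $m$ groups satisfies (A.3).

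For this partition, $B_{\mathcal P}=J^{\mathsf T}\Pi_0J$, where $\Pi_0$ projects onto the span of the restrictions of $r$ to the groups. Refine it to exactly $m$ nonempty groups. In each group $S$, choose a unit vector $u_S$ supported on $S$ and parallel to $r_S$, taking any such unit vector if $r_S=0$. The rank-$m$ projector $\Pi=\sum_Su_Su_S^{\mathsf T}$ dominates $\Pi_0$, so

$$
\operatorname{tr}\big(\mathsf N\,U_h^{\mathsf T}(I-\Pi)U_h\big)\le h .
$$

*Step 2: a finite family.* The unit sphere of $\mathbb R^S$ has a $1/T$-net with at most $(3T)^{|S|}$ points. Replace each $u_S$ by a nearest net point. This gives a rank-$m$ projector $\Pi'$ with $\|\Pi-\Pi'\|\le1/T$, because the supports are disjoint. It belongs to a deterministic family of at most $(3Tm)^N$ projectors, which does not depend on $y$.

The trace increases by at most one. By the arithmetic–geometric mean inequality,

$$
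\det\big(U_h^{\mathsf T}(I-\Pi')U_h\big)\le(1+1/h)^he^{-2R_h}\le e^{1-2R_h}. \tag{A.4}
$$

For fixed $\Pi'$ and $m+h\le N$, this determinant has Wilks' distribution [17, Section 8.4]. It is distributed as a product of independent variables

$$
\chi_j\sim\operatorname{Beta}(a_j,b),\qquad a_j=\frac{N-m-j+1}{2},\quad b=\frac m2,\quad 1\le j\le h .
$$

Let $P_m$ be the probability that some member of the family satisfies (A.4). For $0\le t<a_h$, Markov's inequality gives

$$
P_m\le(3Tm)^Ne^{-t(2R_h-1)}\prod_{j\le h}\mathbb E\chi_j^{-t},\qquad
\mathbb E\chi_j^{-t}=\frac{\mathrm B(a_j-t,b)}{\mathrm B(a_j,b)}, \tag{A.5}
$$

where $\mathrm B$ is the beta function. It suffices to show that $P_m\le e^{-2N}$ for every $m\ge k$ violating the claimed bound, since $Ne^{-2N}\le e^{-N}$. We use the standard inequalities

$$
\log(x-\tfrac12)<(\log\Gamma)'(x)<\log x\qquad(x>\tfrac12). \tag{A.6}
$$

*Step 3: statement (i).* Suppose $k\le m\le\min\{N/T^2,\mathcal V/(300T)\}$. Take $h=k$ and $t=(N-m-k)/2$, so that $a_j-t\ge\frac12$. Integrating (A.6) gives $\Gamma(b+\frac12)\ge\sqrt\pi\,(b/e)^b$ and $\Gamma(a_j+b)/\Gamma(a_j)\le(N/2)^b$. Thus

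$$
\mathbb E\chi_j^{-t}\le\frac{\mathrm B(\frac12,b)}{\mathrm B(a_j,b)}
=\frac{\sqrt\pi\,\Gamma(a_j+b)}{\Gamma(a_j)\Gamma(b+\frac12)}\le\Big(\frac{eN}{m}\Big)^{m/2}.
$$

With $x=m/N\le T^{-2}$, (A.5) becomes

$$
\frac{\log P_m}N\le\log(3Tm)-\Big(1-\frac{m+k}N\Big)\Big(R-\frac12\Big)+\frac k2\,x\log\frac ex .
$$

The first term is at most $R-\log100$. Since $(m+k)R/N\le2/T\le1$, the second is at most $-R+\frac32$. Since $x\log(e/x)\le2\sqrt x$, the third is at most $1$. Their sum is less than $-2$.

*Step 4: statement (ii).* Take $t=\gamma N/2$ and put $z=1-\gamma-(m+h)/N$. If $m$ violates (9), then $z>0$ and

$$
\frac{\gamma h}2\log(\nu_hz)>\log(40TN).
$$

Since $a_j-t-\frac12\ge Nz/2$ and $a_j+b\le N/2$, (A.6) gives

$$
\log\mathbb E\chi_j^{-t}=\int_0^t\big[(\log\Gamma)'(a_j+b-u)-(\log\Gamma)'(a_j-u)\big]\,du\le-t\log z .
$$

Using $2R_h\ge h\log\nu_h$ in (A.5), we conclude that

$$
\frac{\log P_m}N\le\log(3TN)+\frac12-\frac{\gamma h}2\log(\nu_hz)<\frac12-\log\frac{40}3<-2. \qquad ∎
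$$

### A.4. Proof for the amplified correction

*Proof of Theorem 3.5.* The correction is unchanged when the residual is rescaled, so take $\sigma=1$. With $U=JH^{-1/2}$, the residual at the minimizer is centered Gaussian with covariance $I-UU^{\mathsf T}$. Put

$$
A=J(H+\eta^{-1}I)^{-1/2},\qquad\Sigma=A^{\mathsf T}A .
$$

Then $\Sigma\preceq I$ and $\operatorname{tr}\Sigma=d_\eta$. Let $Z$ be the $d\times m$ matrix with columns $z_S=A_S^{\mathsf T}r_S$. Inequality (14) is equivalent to

$$
\Big\|\sum_S\frac{s}{\|r_S\|^2}\,z_Sz_S^{\mathsf T}-\Sigma\Big\|\le\varepsilon. \tag{A.7}
$$

By (13), the covariance $I-U_SU_S^{\mathsf T}$ of $r_S$ has eigenvalues in $[1-K/m,1]$. Hence $\|\mathbb EZZ^{\mathsf T}-\Sigma\|\le K/m$.

For arbitrary vectors $v_S$, (13) also gives

$$
\operatorname{Var}\Big(\sum_Sv_S^{\mathsf T}z_S\Big)\le\sum_S\|A_Sv_S\|^2\le\frac Km\sum_Sv_S^{\mathsf T}\Sigma v_S .
$$

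The covariance of $Z$ is therefore dominated by that of $\sqrt{K/m}\,\Sigma^{1/2}\Omega$, where $\Omega$ is a standard Gaussian $d\times m$ matrix. By Jensen's inequality, the expectation of a convex function does not decrease when $Z$ is replaced by this matrix.

Let primes denote independent copies. Rotating the pair $(Z,Z')$ through an angle $\pi/4$ shows that $ZZ^{\mathsf T}-Z'Z'^{\mathsf T}$ has the law of $ZZ'^{\mathsf T}+Z'Z^{\mathsf T}$. Symmetrization, followed by the comparison above in each factor, gives

$$
\mathbb E\|ZZ^{\mathsf T}-\mathbb EZZ^{\mathsf T}\|
\le2\,\mathbb E\|ZZ'^{\mathsf T}\|
\le\frac{2K}m\,\mathbb E\|\Sigma^{1/2}\Omega\Omega'^{\mathsf T}\Sigma^{1/2}\|
\le\frac{2K}m\big(2\sqrt{md_\eta}+d_\eta\big).
$$

The last step uses the Chevet–Gordon bound [18, Proposition 10.1] twice:

$$
\mathbb E\|P_1\Omega P_2\|\le\|P_1\|_F\|P_2\|+\|P_1\|\,\|P_2\|_F .
$$

For large $c_1$, Markov's inequality now gives $\|ZZ^{\mathsf T}-\Sigma\|\le\varepsilon/3$ with probability at least $1-\delta/2$.

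Each $\|r_S\|^2$ lies between $1-K/m$ and $1$ times a chi-square variable with $s$ degrees of freedom. The chi-square tail bound and the assumption on $s$ give $\max_S|s/\|r_S\|^2-1|\le\varepsilon/3$ with probability at least $1-\delta/2$. On both events, the left side of (A.7) is at most $\frac\varepsilon3+\frac\varepsilon3(1+\frac\varepsilon3)\le\varepsilon$. This proves (14).

Since $\ell\ge2/\eta$ and $\varepsilon<\frac12$, (14) gives

$$
2sB_{\mathcal P}+\ell I\succeq2(1-\varepsilon)(H+\eta^{-1}I)\succ H,
$$

which is (2). For $\beta=0$, the linearized update is $I-(sB_{\mathcal P}+\eta^{-1}I)^{-1}H$. By (14), the eigenvalues of $(sB_{\mathcal P}+\eta^{-1}I)^{-1}H$ lie between $(1-\varrho)/(1+\varepsilon)$ and $1/(1-\varepsilon)$. This proves (15). ∎
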